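# Hardness and Tractability of Bregman Clustering with Non-Smooth Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackermann, Blömer and Scholz proved that the k-center, k-diameter and k-median problems are hard for every sufficiently smooth Bregman divergence on a domain of dimension at least two. We study how much smoothness is needed. (a) The assumption cannot be dropped. We construct a Bregman divergence on $(0,1)^d$ for which k-median is solvable exactly in polynomial time, and k-center and k-diameter have polynomial time approximation schemes, even when $k$ and $d$ are part of the input. Its generator is strictly convex and has a continuous gradient. (b) If the generator can be evaluated efficiently and its gradient is Hölder continuous, with any exponent, then k-median is NP-hard in the plane. If the inverse of the gradient is Hölder continuous too, so are k-center and k-diameter. (c) If the gradient is Lipschitz continuous, then the known non-approximability factors 3.32 and 3.87 and the hardness of k-median hold with no computability assumption, unless NP = RP. The reductions for (b) do not start from a Euclidean instance, and they apply to generators whose Hessian vanishes almost everywhere.

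## 1 Introduction

In a clustering problem, one divides a finite point set into $k$ groups of mutually similar points. Similarity is often measured by a Bregman divergence, a class that includes the squared Euclidean distance and the Kullback-Leibler divergence.

Ackermann, Blömer and Scholz [1] showed that Bregman clustering is easy if the domain lies on a line, which they call the *trivial* case. They showed that it is hard for every other divergence that is smooth enough. This suggests that the dimension of the domain alone determines the complexity, and that smoothness is only a convenience of the proof.

We show that this is false. We also show that hardness survives far below the smoothness assumed in [1]. Table 1 gives an overview.

| Regularity of the gradient | k-center, k-diameter | k-median | Source |
|---|---|---|---|
| continuously differentiable | NP-hard below 3.32, 3.87 | NP-hard if computationally smooth | [1] |
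| Lipschitz | hard below 3.32, 3.87 unless NP = RP | hard unless NP = RP | Theorem 1 |
| Hölder, efficient generator | NP-hard if the inverse is Hölder too | NP-hard | Theorem 2 |
| continuous (one example) | approximation schemes | polynomial time | Theorem 3 |

Table 1: Complexity of non-trivial Bregman clustering.

### 1.1 The three clustering problems

For a dissimilarity $D$ and a finite set $C$, let

$$\mathrm{rad}(C)=\min_c\max_{p\in C}D(p,c),\qquad \mathrm{diam}(C)=\max_{p,q\in C}D(p,q),\qquad \mathrm{cost}(C)=\min_c\sum_{p\in C}D(p,c).$$

The input is an integer $k$ and a set $P$ of $n$ rational points, written in binary. A solution is a partition of $P$ into at most $k$ clusters. The *k-center* problem minimizes the largest radius, the *k-diameter* problem the largest diameter, and the *k-median* problem the sum of the costs.

### 1.2 Bregman clustering

A strictly convex, differentiable generator $\phi$ on a convex set defines the divergence

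$$D_\phi(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)\cdot(p-q).$$

For a probability vector $\lambda$ on $C$ with mean $\bar p$, put $\Gamma_\phi(\lambda)=\sum\lambda_p\phi(p)-\phi(\bar p)$. Then $\sum\lambda_pD_\phi(p,c)=\Gamma_\phi(\lambda)+D_\phi(\bar p,c)$. So the cost of a cluster is attained at its centroid [4]. Moreover,

$$\mathrm{rad}(C)=\max_\lambda\Gamma_\phi(\lambda),\tag{1}$$

because at a maximizer, shifting mass towards $p$ has derivative $D_\phi(p,\bar p)-\Gamma_\phi(\lambda)\le0$ (compare [13]). In particular, optimal centers lie in the convex hull of their clusters.

A *section* of $\phi$ is a function $\psi(x)=\phi(z+Gx)$ on an open disc in $\mathbb R^2$, where $z$ and $G$ are rational and $G$ has rank two. By the previous paragraph, hardness for $D_\psi$ implies hardness for $D_\phi$. We call $\psi$ *efficient* if $\psi(x)$ can be computed within $1/M$ in time polynomial in $M$ and the length of $x$.

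We will use the identity

$$D_\psi(x,q)=D_\psi(x,p)+D_\psi(p,q)+(x-p)\cdot(\nabla\psi(p)-\nabla\psi(q)).\tag{2}$$

Suppose that $D_\psi(p,q)=O(|p-q|^{1+\beta})$ with $0<\beta\le1$. Apply (2) with $x-p$ a positive, and then a negative, multiple of $\nabla\psi(p)-\nabla\psi(q)$. On a smaller closed disc this gives

$$|\nabla\psi(p)-\nabla\psi(q)|=O(|p-q|^\beta),\qquad D_\psi(p,q)=\Omega\big(|\nabla\psi(p)-\nabla\psi(q)|^{1+1/\beta}\big).\tag{3}$$

### 1.3 Related work

For the squared Euclidean distance in the plane, the factors 3.32 and 3.87 are due to Feder and Greene [10]. The NP-hardness of planar k-means is due to Mahajan, Nimbhorkar and Varadarajan [12] and to Vattani [17]. Chaudhuri and McGregor [6] transferred the k-center bound to the Kullback-Leibler divergence.

The paper [1] transfers all three results by means of Mahalanobis-similarity [2]: near a point where the Hessian is continuous and positive definite, $D_\phi$ is almost a quadratic form. For k-median it also assumes *computational smoothness*, meaning that a neighborhood with prescribed distortion can be found efficiently.

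Later lower bounds, such as the APX-hardness of Euclidean k-means [3] and of clustering by entropy impurity [7], concern specific smooth generators in high dimension. We know of no earlier hardness result for generators that are nowhere Mahalanobis-similar, and of no earlier non-trivial divergence with a tractable k-median problem.

### 1.4 Our contribution

Every convex function has a Hessian almost everywhere. It is the density of the absolutely continuous part of the distributional Hessian [9, Chapter 6]. Our first theorem implies that either half of Mahalanobis-similarity suffices for the bounds of [1].

**Theorem 1.** *Suppose that some section $\psi$ of $\phi$ has a positive definite Hessian on a set of positive measure. This holds if $D_\psi(p,q)=O(|p-q|^2)$, and also if $D_\psi(p,q)=\Omega(|p-q|^2)$. Unless NP = RP, no polynomial time algorithm for $D_\phi$ approximates k-center within a constant $\alpha<3.32$, approximates k-diameter within a constant $\alpha<3.87$, or solves k-median optimally.*

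The second theorem allows arbitrary exponents.

**Theorem 2.** *Suppose that $\phi$ has an efficient section $\psi$ with $D_\psi(p,q)=O(|p-q|^{1+\beta})$ for some $\beta>0$.*

*(a) The k-median problem for $D_\phi$ is NP-hard.*

*(b) If also $D_\psi(p,q)=\Omega(|p-q|^{\nu})$ for some constant $\nu$, then the k-center and k-diameter problems for $D_\phi$ are NP-hard.*

For example, let $f'$ be the distribution function of a number whose binary digits are independent and equal to 1 with probability $1/3$ (see [15]). Then $f(x_1)+f(x_2)$ satisfies both hypotheses, although its Hessian is zero almost everywhere.

The third theorem shows that Hölder continuity of the gradient cannot be weakened to continuity.

**Theorem 3.** *There are strictly convex, continuously differentiable functions $f_1,f_2,\dots$ on $(0,1)$ such that the generators $\phi(x)=\sum_{c\le d}f_c(x_c)$ have the following properties. At rational points, $\phi$ and $D_\phi$ can be evaluated to any number of bits in polynomial time. On inputs of bit length $B$, with arbitrary $k$ and $d$, one can compute in time polynomial in $B$:*

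*(a) an optimal k-median partition;*

*(b) a $(1+2^{-B})$-approximate k-diameter partition;*

*(c) for each fixed $\epsilon>0$, a $(1+\epsilon)$-approximate k-center partition, or a $(2+\epsilon)$-approximate solution with explicit rational centers.*

Thus, if P ≠ NP, each of the three main theorems of [1] becomes false without its smoothness hypothesis.

### 1.5 Organization

Sections 2, 3 and 4 prove Theorems 1, 2 and 3, and can be read independently. Section 5 lists open problems.

## 2 Hardness for generators with a non-degenerate Hessian

### 2.1 Euclidean instances in a bounded region

**Lemma 4.** *Let $\alpha\ge1$ be as in Theorem 1, with $\alpha=1$ for k-median. For the squared Euclidean distance, it is NP-hard to distinguish $\mathrm{opt}\le a$ from $\mathrm{opt}\ge b$, given $P$ in the unit disc, $k$, and numbers $a,b$ with $b-\alpha a\ge1/\mathrm{poly}(n)$.*

*Proof.* The reductions of [10] and [17] give planar instances with $b-\alpha a\ge b/\mathrm{poly}(n)$; for the latter see [1, Lemma 16]. In each coordinate, shorten every gap between consecutive values that exceeds $4\sqrt b$ to a length between $3\sqrt b$ and $4\sqrt b$. A cluster that crosses such a gap has value more than $b$, both before and after, so the answer is unchanged. The set now fits in a square of side $O(n\sqrt b)$, and we rescale. □

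### 2.2 Mahalanobis-similarity at a random scale

The Hessian may be discontinuous everywhere, so we choose the location and the scale at random. The next lemma is an instance of quantitative differentiation in the spirit of Dorronsoro [8]. We give the standard martingale argument.

After a rational change of variables, $\psi$ is defined near $[0,1]^2$. For some constants $C,\gamma>0$, its Hessian has eigenvalues in $(1/C,C)$ on a subset of $[0,1]^2$ of measure $3\gamma$.

**Lemma 5.** *Let $K$ be a large integer. Choose $j\in\{1,\dots,K^5\}$ uniformly, put $h=K^{-j}$, and let $z$ be the center of a uniformly random square of the grid of mesh $h$ in $[0,1]^2$. With probability at least $\gamma$, there is a symmetric matrix $A$ with eigenvalues in $(1/C,C)$ such that, for all $p,q\in[-\frac14,\frac14]^2$,*

$$h^{-2}D_\psi(z+hp,z+hq)=\tfrac12(p-q)^\top A(p-q)+O(K^{-1/4}).$$

*Proof.* The distributional Hessian is a measure with positive semidefinite values. Let $A_j(x)$ be its average over the half-open grid square of side $K^{-j}$ containing $x$. This is a martingale, and it converges almost everywhere to the Hessian. So for large $K$, the average $A$ over our random square has eigenvalues in $(1/C,C)$ with probability at least $2\gamma$.

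Let $\Phi_j=\sum_v\exp(-v^\top A_jv)$, where $v\in\{e_1,e_2,e_1+e_2\}$. By Jensen's inequality, $\Delta_j=\mathbb E[\Phi_{j+1}\mid\text{level }j]-\Phi_j\ge0$. Also $\sum_j\mathbb E\Delta_j\le3$. Hence $\Delta_j\le K^{-4}$ on our square, except with probability $3/K$.

Assume that both events occur. Each of the $K^2$ subsquares, with average $A'$, contributes $\Omega(K^{-2}\min\{1,\|A'-A\|^2\})$ to this Jensen gap. Therefore $A'=A+O(1/K)$ for every subsquare.

Let $u(x)=h^{-2}\psi(z+hx)$, and let $u_\sigma$ be its convolution with a smooth even probability density of radius $\sigma=K^{-1/2}$. Replacing this density by a constant on each subsquare gives

$$\nabla^2u_\sigma=A+O(1/K)+O(1/(\sigma K))=A+O(\sigma)\quad\text{on }[-0.45,0.45]^2.$$

After subtracting an affine function, $u_\sigma(x)=\frac12x^\top Ax+O(\sigma)$ there.

Convexity gives $u\le u_\sigma=O(1)$, and $u\ge u_\sigma(0)$ at some point within $\sigma$ of the origin. So $u$ is $O(1)$-Lipschitz on $[-0.35,0.35]^2$, and $u(x)=\frac12x^\top Ax+O(\sigma)$ on $[-0.3,0.3]^2$. Each partial derivative of $u$ lies between the backward and forward difference quotients of step $\sqrt\sigma$. Thus $\nabla u(x)=Ax+O(\sqrt\sigma)$ on $[-\frac14,\frac14]^2$, and the lemma follows. □

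### 2.3 Proof of Theorem 1

A quadratic lower bound on $D_\psi$ makes the Hessian positive definite almost everywhere. A quadratic upper bound makes $\nabla\psi$ locally Lipschitz, by (3). This map is injective, so its image is open. By the area formula, its Jacobian is nonzero on a set of positive measure.

Take an instance from Lemma 4 and scale it into the disc of radius $1/(8\sqrt C)$. Let $K$ be a large polynomial in $n$, and draw $z,h$ as in Lemma 5. They have polynomial bit length. For every invertible matrix $U$ with entries in $\frac1K\mathbb Z$ and norm at most $2\sqrt C$, run the assumed algorithm on $z+hUP$. Accept if some returned partition has Euclidean value less than $b$ on $P$.

A no-instance is never accepted. In the event of Lemma 5, some $U$ satisfies $\frac12U^\top AU=I+O(1/K)$. For this $U$, the Bregman value of any partition, divided by $h^2$, is within $O(nK^{-1/4})$ of its Euclidean value. On a yes-instance, the returned partition then has Euclidean value at most $\alpha a+O(nK^{-1/4})<b$. Hence NP = RP. □

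## 3 Hardness for generators with a Hölder gradient

Lemma 5 is not available under the hypotheses of Theorem 2, so we reduce from a graph problem directly.

Vertex cover is NP-hard on planar graphs $G$ of maximum degree three [11]. Such a graph with $N$ vertices can be drawn efficiently on an $O(N)\times O(N)$ grid, with its edges as internally disjoint grid paths [16]. An *odd subdivision* replaces each edge by a path of some odd length $2l+1$. Each such replacement raises the vertex cover number by exactly $l$.

We write $D=D_\psi$, and work in a fixed closed disc on which (3) holds. The drawing will have mesh $s=\Theta(1/N)$. We write $a\gg b$ if $b$ is chosen as a sufficiently large constant power of $a$. All small parameters are thus inverse polynomials in $N$. Since $\psi$ is efficient, (3) lets us compute $\nabla\psi$ and $D$ to any such precision by difference quotients.

### 3.1 Construction of a reduction for k-median

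We draw $G$ in the space of gradients. Let $p_y=(\nabla\psi)^{-1}(y)$, and call $y$ the *slope* of $p_y$. Let $g$ be the convex conjugate of $\psi$ restricted to the disc, so that $\nabla g(y)=p_y$. Put

$$F(x,y)=D(x,p_y)=\psi(x)+g(y)-x\cdot y.$$

This function is Lipschitz in both arguments. With $\kappa=1+1/\beta$, it satisfies

$$F(p_y,z)=\Omega(|y-z|^\kappa),\qquad F(x,z)-F(x,y)=F(p_y,z)-(x-p_y)\cdot(z-y).\tag{4}$$

Place the drawing in a fixed square of slopes whose preimage lies well inside the disc. Choose $s\gg\rho\gg\eta\gg\gamma\gg\mu$.

Shift the drawing by a random vector in $\rho\mathbb Z^2\cap[0,s]^2$. The derivative $\partial_ig$ is bounded, and monotone in direction $e_i$. So at each grid point $o$, the difference below has mean $O(\rho/s)$. There are $O(s^{-2})$ grid points, so some shift achieves

$$\partial_ig(o+2\rho e_i)-\partial_ig(o-2\rho e_i)\le\sqrt\rho\qquad\text{for all }o\text{ and }i=1,2.\tag{5}$$

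Put *sites* along the drawing at spacing $\eta$, including the grid points that it uses. Where necessary, omit one site in the middle of a grid segment. In this way consecutive sites form an odd subdivision $H=(Y,E)$ of $G$.

We show that every edge of $H$ is a Delaunay edge for $D$, with a margin. This is an analogue of conforming Delaunay refinement [14].

**Lemma 6.** *For each $e=yy'\in E$ there is a point $x_e$ with $F(x_e,y)=F(x_e,y')=:c_e$ and $F(x_e,z)\ge c_e+\Omega(\eta^\kappa)$ for all other sites $z$. If $y$ is a grid point, then $x_e-p_y$ is a nonnegative multiple of $y'-y$.*

*Proof.* Say that $e$ is horizontal. Choose $\zeta\in e$ such that $\partial_1g(\zeta)$ is the slope of the chord of $g$ over $e$. Any $x_e$ with first coordinate $\partial_1g(\zeta)$ gives the required equality. It also gives the margin for sites on the line through $e$: apply (4) at the nearer end of $e$, where the linear term is nonnegative by monotonicity of $\partial_1g$.

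If $e$ is at distance at least $\rho$ from all grid points, take $x_e=p_\zeta$. Then $c_e=O(\eta)$, while every site $z$ off the line has $F(x_e,z)=\Omega(\rho^\kappa)$.

Otherwise $e$ is within $\rho$ of a grid point $o$, say to its right. Take $x_e=p_o+\sigma e_1$, where $\sigma=\partial_1g(\zeta)-\partial_1g(o)$ lies in $[0,\sqrt\rho]$ by (5). Since $F(x_e,o)\ge c_e$, we obtain from (4) that

$$F(x_e,z)-c_e\ge F(p_o,z)-\sigma(z-o)_1.$$

For $z\ne o$ on the vertical line through $o$, this is $\Omega(\eta^\kappa)$. A site on neither line through $o$ has $|z-o|\ge s$, and the bound is $\Omega(s^\kappa)-O(\sqrt\rho)$. □

For each site $y$, choose a unit vector $v_y$ with $v_y\cdot(x_e-p_y)\le0$ for all edges $e$ at $y$. This is always possible for at most two edges. For three edges, take the unused grid direction. Call $y^*=y+\gamma v_y$ the *guard* of $y$.

By (4), $F(x_e,y^*)\ge c_e+\Omega(\gamma^\kappa)$ if $y\in e$. The other guards inherit the margin of Lemma 6, up to $O(\gamma)$. Hence

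$$F(x_e,z)\ge c_e+\mu\quad\text{for every guard }z\text{ and every site }z\notin e.\tag{6}$$

Let $d_y=F(p_y,y^*)$, which is $\Omega(\gamma^\kappa)$ and $O(\gamma)$. Choose $\mu\gg1/\Lambda\gg1/W$. The weighted instance consists of

- the points $x_e$, with weight $1$;
- the points $p_y$, with weight $\Lambda/d_y$;
- the points $p_{y^*}$, with weight $W$.

For $0\le r\le|Y|$, put $k=|Y|+r$, $S=\sum_ec_e$ and $L=(|Y|-r)\Lambda+S$.

### 3.2 Proof of NP-hardness for k-median

**Lemma 7.** *If $H$ has a vertex cover of size $r$, the optimal cost is at most $L$. Otherwise it exceeds $L+\mu/2$.*

*Proof.* Given a cover, put centers at all $p_{y^*}$, and at $p_y$ for $y$ in the cover. This costs at most $L$.

Conversely, consider a solution of cost at most $L+\mu/2$. By (4), each guard is within $O(((L+1)/W)^{1/\kappa})$ of the slope of some center. These $|Y|$ centers are distinct. Move them onto the points $p_{y^*}$. As $F$ is Lipschitz and $W$ is large, the cost grows by at most $\mu/8$.

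Each $p_y$ has divergence at most $(L+1)d_y/\Lambda=O(|Y|\gamma)$ from its center. So the slope of that center is within $\eta/3$ of $y$. Thus no center serves two of the points $p_y$, and the only guard center that can serve $p_y$ is its own, at cost $\Lambda$.

At least $|Y|-r$ of these points therefore pay $\Lambda$. Since $\Lambda>S+1$, exactly $|Y|-r$ do. The other $r$ centers serve one point $p_y$ each, for $y$ in a set $Y'$ of size $r$. These points pay at most $S+1$ in total.

Move those centers onto their points $p_y$. By (4) and the choice of $\Lambda$, the cost again grows by at most $\mu/8$. The points $x_e$ now pay less than $S+\mu$ in total, and each pays at least $c_e$. By (6), every edge has an end in $Y'$. □

It remains to compute the instance. The function $g$ can be evaluated by grid search. For each of the polynomially many shifts, first fix the guards of the sites of degree three. Then search for each $x_e$, subject to the equality and margin of Lemma 6 and to (6) for these guards. Then search for the remaining guards.

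Each search is two-dimensional and involves only Lipschitz constraints. For a shift satisfying (5), it therefore succeeds on a polynomial grid, up to any prescribed inverse polynomial error. By (3), a further grid search finds rational points whose slopes approximate the sites and guards. We compute $d_y$ from these points.

Finally, round the weights and scale them to polynomially bounded integers. Replace a point of weight $w$ by $w$ distinct points very close to it. If all tolerances are much smaller than $1/W$, the bounds of Lemma 7 change by $o(\mu)$, before scaling. This proves Theorem 2(a). □

### 3.3 Construction of a reduction for k-center and k-diameter

We now also assume $D(p,q)=\Omega(|p-q|^\nu)$. The *value* of a set is its radius or its diameter, according to the problem. Let $\delta(p,q)$ be the value of $\{p,q\}$. Then $\delta(p,q)=\Omega(|p-q|^\nu)$. By (1) and (3), moving the points of a set by at most $\xi$ changes its value by $O(\xi^\beta)$.

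**Lemma 8.** *If $q$ lies on the segment $pr$, then $\delta(p,r)\ge\delta(p,q)$. If also $|p-q|,|q-r|\ge\xi$ for a small $\xi$, then the difference is at least $\xi^{O(1)}$.*

*Proof.* By (2), $D(p,r)\ge D(p,q)+D(q,r)$ and $D(r,p)\ge D(r,q)+D(q,p)$. This settles the diameter.

By (1), the radius of a pair is the largest vertical gap between its chord and the graph of $\psi$. For $p,q$, it is attained at a point $c$ with $|c-p|=\Omega(\delta(p,q))$, because $\psi$ is Lipschitz. Replacing $q$ by $r$ raises the slope of the chord by at least $D(r,q)/|r-p|$. The gap at $c$ grows by $|c-p|$ times this increase. □

As in [10], our points will represent the edges of an odd subdivision of $G$. We cannot prescribe angles or lengths, so we define the gadgets by extremal properties.

Draw $G$ inside the disc itself, and choose $s\gg\rho\gg t\gg h\gg\xi\gg\zeta\gg\mu$. Call a pair *near* if $\delta\le t$, and *far* if $\delta\ge t+\mu$. Pairs at distance at least $\rho$ are far. Pairs at distance at most $2h$ have $\delta\le t/2$.

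**Splits.** Given a point $z$ on a line $\ell$, let $y_-,y_+\in\ell$ lie on opposite sides of $z$, with $\delta(z,y_\pm)=t$. The two *tails* start at $y_\pm$ and continue outwards along $\ell$ at spacing $h$. Let $z_\pm$ be the points at distance $\zeta$ from $z$ towards $y_\pm$. Lemma 8 gives the following facts and their mirror images.

1. The points $z$ and $z_-$ are near $y_-$, and far from the rest of its tail.
2. The point $z_-$ and the whole tail of $y_-$ are far from the tail of $y_+$.
3. The points $z_-$ and $z_+$ are near.

For the second half of fact 1, the margin for $z$ is $h^{O(1)}$, and passing to $z_-$ loses only $O(\zeta^\beta)$.

**Junctions.** The edges at a vertex $o$ of $G$ use three grid directions at most, which are contained in a T.

**Lemma 9.** *There are three chains of points, called arms, with the following properties. They follow the three branches of the T for length about $s/3$, within distance $O(\rho)$. Each arm is connected by near pairs and has a distinguished terminal. The three terminals form a set of value at most $t$. All other pairs from different arms are far.*

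*Proof.* Let $I$ be the segment of length $s/3$ from $o$ along the stem of the T, and let $o'$ be its other end. Let $R$ be the compact set of points that are near some point of $I$. Choose $z_0\in R$ farthest from $o'$. Then $|z_0-o|\le2\rho$, and $R$ lies in the disc $\Delta$ with center $o'$ and with $z_0$ on its boundary.

Suppose that $x$ is at distance $\theta>0$ from $\Delta$, and $a\in I$. The point of the segment $ax$ at distance $\theta/2$ from $x$ lies outside $R$. So Lemma 8 gives

$$\delta(a,x)\ge t+\min\{\theta,h\}^{O(1)}.\tag{7}$$

Move $z_0$ radially outwards by $\zeta$, to a point $z$. Build a split at $z$ on the line $\ell$ perpendicular to this radius. The line makes an angle $O(\rho/s)$ with the bar of the T. The first two arms are $z_-$ with its tail and $z_+$ with its tail. Their terminals are $z_-$ and $z_+$.

Choose $a\in I$ near $z_0$. The disc of radius $2h$ about $a$ lies in $\Delta$, so $|a-z_0|\ge2h$. Let $w$ be obtained by moving $a$ towards $z_0$ by $\xi$. The third arm consists of the terminal $w$ and points of $I$ at spacing $h$.

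By Lemma 8, $\delta(w,z_0)\le t-\xi^{O(1)}$. Since $|z_\pm-z_0|\le2\zeta$, the set $\{w,z_-,z_+\}$ has value at most $t$.

The line $\ell$ is at distance $\zeta$ from $\Delta$, so by (7) all its points are far from $I$. The tails are at distance $\Omega(h^2)$ from $\Delta$. For them, (7) has margin $h^{O(1)}$, which survives moving $a$ to $w$. Fact 2 handles the remaining pairs. □

### 3.4 Proof of NP-hardness for k-center and k-diameter

Put a junction at each vertex, and discard unused arms. For each edge of $G$, join its two arms by a chain with gaps at most $2h$ that follows the drawing within $O(\rho)$. In the middle of one grid segment, replace a piece of this chain by a split. For now, use only its point $z$ and its two tails. Call the resulting set, including the two arms, a *wire*.

Points of different wires are far, except for terminals at a common vertex. Indeed, two such points within distance $\rho$ lie in arms of the same junction.

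Choose a threshold $t'\in[t+\mu/3,t+2\mu/3]$ at inverse polynomial distance from the values of all pairs of constructed points, including the points $z_\pm$ of the splits. Join two points when $\delta\le t'$. In each wire, keep only a shortest path between the two terminals.

This path is induced, and it passes through $y_-,z,y_+$ of the split. If it has an even number of points, replace $z$ by $z_-,z_+$. By facts 1–3, the path remains induced.

The resulting graph is the line graph of a triangle-free odd subdivision $H$ of $G$. A cluster of value at most $t'$ is a clique, so it consists of edges of $H$ with a common end. Conversely, every such set has value at most $t'$; for triples this is Lemma 9. Hence a partition into $k$ clusters of value at most $t'$ exists exactly when $H$ has a vertex cover of size $k$.

To compute the instance, find $y_\pm$ and $z_0$ on a polynomial grid, satisfying their defining conditions up to an error much smaller than $\mu$. Then round all points to rationals, and choose $t'$ afterwards. The bounds for near and far pairs change by $o(\mu)$. This proves Theorem 2(b). □

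## 4 Polynomial time algorithms for a non-trivial Bregman divergence

Our generator is a sum of slightly rounded kinks, which are dense in the domain and have rapidly decreasing weights. On any one input, almost every kink is either too heavy to be crossed by a cluster or too light to matter, except in breaking ties. The few remaining kinks are handled by brute force.

### 4.1 Construction of the generator

Let $T_1=4$, $T_{i+1}=2^{T_i}$ and $\varepsilon_i=2^{-T_i}$. Consider all pairs $(c,r)$, where $c\ge1$ is an integer and $r\in(0,1)$ is dyadic with reduced denominator $2^l$. List them as $(c_i,r_i)$ in lexicographic order of $(c+l,c,r)$. Then $c_i,l_i\le i$.

Put $a_i=r_i\sqrt{\pi_{c_i}}$, where $\pi_c$ is the $c$-th prime. With independent uniform signs $\sigma_j$, let $Z_i=\sum_{j>i}\sigma_j\varepsilon_j$. Define

$$f_c(t)=\sum_{i:\,c_i=c}\varepsilon_i\,\mathbb E\,(t-a_i-Z_i)^+.$$

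The derivative is $\sum_{i:c_i=c}\varepsilon_i\Pr[a_i+Z_i<t]$. It is continuous because $Z_i$ has no atoms. It is strictly increasing on $(0,1)$ because these $a_i$ are dense there and $|Z_i|\le2\varepsilon_{i+1}\to0$.

Fix an input of length $B\ge n,d$, which we may pad to be large. Let $m$ be least with $T_{m+1}\ge B^2$. Then

$$T_m<B^2,\qquad m\le\log^*B+O(1),\qquad 2^m(B+T_m)=o(T_{m+1}).\tag{8}$$

In particular, $2^{O(B)}\le\varepsilon_{m+1}^{-1/4}$.

A *cut* is a triple $(c,b,w)$, standing for the hyperplane $x_c=b$ with weight $w$. We ignore cuts with $c>d$.

- The cuts of *level $m$* are $\big(c_i,\ a_i+\sum_{i<j\le m}\pm\varepsilon_j,\ 2^{i-m}\varepsilon_i\big)$, for all $i\le m$ and all choices of signs. There are fewer than $2^m$ of them.
- For $j>m$, the only cut of *level $j$* is $(c_j,a_j,\varepsilon_j)$.

Conditioning on the first $m$ signs gives

$$\phi(x)=\sum_{j\ge m}\ \sum_{(c,b,w)\text{ of level }j}w\,\mathbb E\,(x_c-b-Z_j)^+.\tag{9}$$

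The levels above $j$ have total weight at most $2\varepsilon_{j+1}$.

### 4.2 Exact comparison of costs

**Lemma 10.** *Let $j\ge m$ and $\theta=q_0+\sum_{c\in S}q_c\sqrt{\pi_c}$, where $S$ is the set of coordinates of the level $j$ cuts. Suppose that the coefficients are rational and not all zero, with absolute values and common denominator at most $2^{O(B+T_j)}$. Then $|\theta|\ge2^{-O(2^{|S|}(B+T_j))}\ge\varepsilon_{j+1}^{1/4}$.*

*Proof.* The number 1 and the square roots of the primes are linearly independent over $\mathbb Q$ [5], so $\theta\ne0$. After clearing the denominator, the product of its at most $2^{|S|}$ conjugates is a nonzero integer. Each conjugate is at most $2^{O(B+T_j)}$ in absolute value, which gives the first bound. The second follows from (8) if $j=m$. If $j>m$, it follows from $|S|\le1$ and $B\le T_j$. □

The input points, their midpoints, and the centroids of any two partitions have a common denominator $2^{O(B)}$. By Lemma 10, these points are at distance more than $|Z_j|$ from every level $j$ cut. For two such points, (9) therefore gives the exact formula

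$$D_\phi(p,q)=\sum_{(c,b,w)\text{ separating }p\text{ from }q}w\,|p_c-b|.\tag{10}$$

Keeping only level $m$ in (9) and (10) evaluates $\phi$ and $D_\phi$ within $2^{-B}$ in polynomial time.

Given a coordinate and a subinterval of $(0,1)$ with ends of $O(B)$ bits, we can find the first cut above level $m$ in that interval. It suffices to scan the denominators $2^l$ with $l=O(B)$, since these already place more than $m$ of the $a_i$ in the interval. We represent the cut by $(c_j,r_j)$, which also lets us compare levels. The number $\varepsilon_j$ is never written down.

**Lemma 11.** *The k-median costs of two partitions of $P$ can be compared exactly in polynomial time.*

*Proof.* By (10), their difference is $\sum_{(c,b,w)}w\,h_c(b)$. Each $h_c$ is an explicit piecewise affine function, possibly discontinuous, with rational data of $O(B)$ bits.

Let $\Delta_j$ be the contribution of level $j$. By Lemma 10, either $\Delta_j=0$ or $|\Delta_j|\ge\varepsilon_{j+1}^{1/4}$. All later levels together contribute $O(n\varepsilon_{j+1})$. So the first nonzero $\Delta_j$ determines the sign.

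We compute $\Delta_m$ symbolically, and find its sign using $O(2^m(B+T_m))$ bits of precision. For $j>m$, the number $a_j$ is irrational. Hence $\Delta_j\ne0$ exactly when $a_j$ lies in a piece on which $h_{c_j}$ is not identically zero. Find the first cut above level $m$ in each such piece, take the earliest, and determine the sign of $h_{c_j}(a_j)$. If there is no such piece, the costs are equal. □

### 4.3 Decomposition of an instance

Assume $k<n$. Call two input points *$j$-equivalent* if no cut of level at most $j$ separates them. Let $J\ge m$ be least such that there are more than $k$ classes of $J$-equivalence.

If $J=m$, there is a single *box*, namely $P$. Otherwise the boxes are the classes of $(J-1)$-equivalence, and there are at most $k$ of them. We compute the boxes and the level $J$ cuts by finding the first separating cut of every pair.

Call the $K<2^m$ cuts of level $J$ *active*. They divide space into at most $2^K$ *cells*. For a cell $Q$, let $D_0(p,Q)$ be the part of (10) that comes from the active cuts between $p$ and $Q$. Let $\phi_0(x)=\sum_{\text{active}}w(x_c-b)^+$.

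**Lemma 12.** *For each of the three problems, $\mathrm{opt}\ge\frac12\varepsilon_{J+1}^{1/4}$, and every cluster of an optimal partition lies in one box. On the axis-parallel bounding rectangle of a box, $\phi-\phi_0$ is affine up to an error $O(\varepsilon_{J+1})$. For points $p,q$ of this rectangle at distance more than $2\varepsilon_{J+1}$ from the active cuts, with $q$ in the cell $Q$,*

$$D_\phi(p,q)=D_0(p,Q)+O(\varepsilon_{J+1}).\tag{11}$$

*Proof.* A cut of level $j<J$ misses the rectangle even after a shift by $Z_j$, so its term in (9) is affine there. The shift $Z_J$ and the total weight above level $J$ are both $O(\varepsilon_{J+1})$. This proves the last two claims.

Suppose that a level $j$ cut separates two input points $p,q$. Apply (1) with equal weights on $p$ and $q$. Every cluster containing both has radius at least

$$\tfrac12w\min\{|p_c-b|,|q_c-b|\}\ge\tfrac12\varepsilon_{j+1}^{1/4},$$

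by Lemma 10. Its diameter and cost are at least its radius. Some cluster meets two $J$-classes, which gives the bound on opt.

If $J>m$, a cluster meeting two boxes has value at least $\frac12\varepsilon_J^{1/4}$. The partition into boxes has the smaller value $O(n\varepsilon_J)$. □

By (8), any exponential tower of fixed height over $m$ is $O(B)$. This bounds all the enumerations below.

### 4.4 Proof of Theorem 3

**(a) k-median.** Consider an optimal partition. No two centroids from the same box lie in the same cell. Otherwise we could remove one of them at extra cost $O(n\varepsilon_{J+1})$, by (11). Giving the free center to the most expensive point would save at least $\mathrm{opt}/n$, which is more.

For an input point $p$ and distinct cells $Q,Q'$, we have

$$D_0(p,Q)-D_0(p,Q')=\sum\pm w(p_c-b).$$

The sum is over the active cuts between $Q$ and $Q'$, and the sign depends only on $c$. In each $b$, the coefficient of $\sqrt{\pi_c}$ is positive, so these coefficients do not cancel. By Lemma 10, the difference has absolute value at least $\varepsilon_{J+1}^{1/4}$. This exceeds the error in (11).

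Every point is assigned to a nearest centroid. It follows that the partition of a box is determined by the set of cells containing its centroids.

If $J=m$, we enumerate the at most $2^{2^K}$ sets of at most $k$ cells. We choose the best resulting partition by Lemma 11. If $J>m$, there is one active cut, so each box is either kept whole or split by that cut. We sort the boxes by the saving from splitting, again by Lemma 11, and split those with the largest savings until there are $k$ clusters.

**(b) k-diameter.** Let a *pattern* be a set $\mathcal Q$ of cells. Its *price* for $p$ is $\max_{Q\in\mathcal Q}D_0(p,Q)$ if the cell of $p$ belongs to $\mathcal Q$, and infinity otherwise. By (11), the diameter of a cluster within a box equals, up to $O(\varepsilon_{J+1})$, the minimum over patterns of its largest price.

Try every price as a threshold. In each box, find by exhaustive search the smallest number of patterns that serve all points within this threshold. Take the smallest threshold for which these numbers sum to at most $k$.

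There are at most $2^{2^K}$ patterns. Prices are compared as in Lemma 11, after dividing by $\varepsilon_J$ if $J>m$. The additive error is $O(\varepsilon_{J+1})\le2^{-B}\mathrm{opt}$, by Lemma 12.

**(c) k-center.** Index the active cuts by $u$. Now a pattern is a vector $s\in[0,1]^K$, and its price for $p$ is

$$\phi_0(p)-\sum_uw_us_u(p_{c_u}-b_u)=\sum_uw_u\big[(1-s_u)(p_{c_u}-b_u)^++s_u(b_u-p_{c_u})^+\big].$$

The minimum over $s$ of the $\lambda$-average price is $\Gamma_{\phi_0}(\lambda)$. By the minimax theorem, (1) and Lemma 12, the radius of a cluster within a box is therefore the minimum over patterns of its largest price, up to $O(\varepsilon_{J+1})$.

Round each $s_u$ to a multiple of $1/(2M)$, downwards if $s_u\le\frac12$ and upwards otherwise. Neither $s_u$ nor $1-s_u$ grows by more than a factor $1+1/M$, so neither does any price. Run the search from (b) on these $(2M+1)^K$ patterns, with $M=\lceil2/\epsilon\rceil$. This gives a $(1+\epsilon)$-approximate partition.

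To obtain rational centers, round $s_u$ to 0 or 1 instead, which at most doubles the prices. An optimal $s$ is a best response to an optimal $\lambda$. It therefore records on which side of each cut the mean $\bar p$ lies, and is undetermined only for cuts through $\bar p$. The rounded price is thus $D_0(\cdot,Q)$ for a cell $Q$ that meets the bounding rectangle of the box.

Use these cells as patterns. For each one, take a rational point of the rectangle well inside the cell as its center. Polynomially many bits suffice, by the norm bound in Lemma 10 and because $r_J$ has $O(B)$ bits. By (11), the ratio is at most $2+\epsilon$. □

## 5 Discussion

A domain of dimension two or more does not by itself make Bregman clustering hard. Among efficient generators, a Hölder continuous gradient forces NP-hardness of k-median, and a continuous gradient does not. The divergence of Theorem 3 is artificial and is not meant for applications. It shows that any hardness theorem for arbitrary generators needs a hypothesis beyond the definition of a Bregman divergence.

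Several questions remain. The gradient of our example has a very weak modulus of continuity, and we have not located the exact threshold between it and the Hölder moduli. Theorem 2(b) gives no constant non-approximability factor, and we do not know whether its lower bound on $D_\psi$ is needed. We also do not know whether some non-trivial Bregman k-center problem can be solved exactly in polynomial time.
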